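# Squaring the Error: Optimal Noise-Free Bayesian Optimization under Squared Exponential Priors with Unknown Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard model for an expensive black-box objective is a Gaussian process with a squared exponential kernel, observed without noise. Nearly exponential convergence in this model has been known since 2012, but the optimal rate has remained undetermined. We show that the optimal expected regret after $n$ calls in dimension $d$ is $\exp(-\Theta(n^{1+1/d}\ln n))$, which is superexponential in every dimension. The rate is attained by *Grow and Accept* (GAC), an anytime algorithm that neither knows nor estimates the amplitude and length-scales of the prior. Following the ECP method of Fourati et al. for Lipschitz optimization, GAC evaluates only points that pass an acceptance test, and lets the constant in that test grow. Its regret is doubly exponentially small outside an event of probability $\exp(-\Omega(n^{1+1/d}\ln n))$. Lower bounds show that both orders are optimal, even for algorithms that know the prior.

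## 1 Introduction

Bayesian optimization searches for the maximum of a costly function by treating it as a draw from a Gaussian process. In computer experiments and deterministic simulations the evaluations are exact, and a common default prior is the squared exponential (SE) kernel. The basic question in this model is how small the expected regret can be after $n$ calls.

Existing analyses give two partial answers. The first bounds the posterior uncertainty over the whole domain. This yields uniform guarantees, but that uncertainty cannot fall below $\exp(-Cn^{1/d}\ln n)$ (Appendix A.2). The second uses the curvature of the path at its maximizer. In this way de Freitas et al. (2012) obtained regret $\exp(-\tau n/(\ln n)^{d/4})$ with high probability, where $\tau$ and the burn-in time depend on the path. Such a bound does not control the expectation, which is governed by rare paths with flat ridges or many nearly tied peaks.

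Our starting point is the Every Call is Precious (ECP) algorithm of Fourati et al. (2025) for Lipschitz functions. ECP spends no calls on estimating the Lipschitz constant. It builds an envelope from a trial constant, evaluates only the points that the envelope accepts, and increases the trial constant until it passes the true one.

We apply this idea to a nested family of balls of entire functions. Every SE path lies in one of these balls, so a single unknown constant replaces all the hyperparameters. Once the trial constant has passed it, every call is nearly optimal at the scale of its own uncertainty. The analysis then reduces to counting the calls at each scale.

The paper makes three contributions.

(1) We introduce GAC, which has no tuning parameter. With probability at least $1-\exp(-cn^{1+1/d}\ln n)$, its regret is at most $\exp(-2^{\gamma n})$, where $\gamma>0$ depends only on $d$ (Theorem 1).

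(2) We prove lower bounds for all adaptive algorithms (Propositions 1 and 2). They identify the optimal expected regret (Theorem 2) and the optimal budget for a prescribed accuracy and confidence (Corollary 1).

(3) We develop two tools that need no curvature assumption. On an arbitrary set, a constant factor more features squares the approximation error (Lemma 3). The near-optimal set of an SE path is very unlikely to need many features (Proposition 4).

## 2 Related Works

Average-case global optimization has been studied mostly for Brownian motion. Calvin et al. (2017) obtained every polynomial rate and discuss a lower bound of order $\exp(-cn/\ln n)$. Grill et al. (2018) reached accuracy $\eta$ with $O(\ln^2(1/\eta))$ expected calls. These analyses use the local independence of Brownian paths. An SE path is analytic, so its values on any open set determine it everywhere.

For smooth priors, the closest work is de Freitas et al. (2012). Kawaguchi et al. (2015) and Bartlett et al. (2019) also give exponential or nearly exponential rates under local conditions on the objective. Near a nondegenerate maximizer, classical interpolation methods converge superlinearly (Brent, 1973), so a doubly exponential rate on a typical path is to be expected. The new part of Theorem 1 is its optimal failure probability.

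Another line of work treats the worst case over a ball of a reproducing kernel Hilbert space (Bull, 2011; Iwazaki, 2025; Vazquez and Petit, 2026). For the SE kernel, the exponents there are at most of order $n^{1/d}\ln n$. To our knowledge, no larger exponent was known for the expected regret under the SE prior, and no matching average-case lower bound was available. Our exponent is larger by a factor of $n$.

Acceptance tests based on consistent functions were used by Malherbe and Vayatis (2017), and Fourati et al. (2025) combined them with a growing constant. Berkenkamp et al. (2019) expand the function class of GP-UCB (Srinivas et al., 2010) to obtain no-regret guarantees with unknown hyperparameters. Our envelope has the GP-UCB form, and GAC draws on all of these works.

## 3 Problem Statement

Let $\mathcal X=[-1,1]^d$. The objective $f$ is a centered Gaussian process with covariance
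$$
\mathbb E f(x)f(y)=s^2\exp\Big(-\tfrac12\sum_{j=1}^d\lambda_j\,(x^{(j)}-y^{(j)})^2\Big),\qquad s,\lambda_1,\dots,\lambda_d>0 .
$$
An algorithm chooses each $x_t\in\mathcal X$ as a measurable function of earlier observations and an independent random seed. It then observes $f(x_t)$ exactly. With $M=\max_{\mathcal X}f$, its regret is
$$
\mathcal R(n)=M-\max_{t\le n}f(x_t).
$$
Recommending an unevaluated point instead would change the budget by one call.

Throughout,
$$
\ell_n=n^{1/d}\ln n .
$$
The positive constants $c,C$ may change between occurrences. They depend only on $d,s,\lambda$, as do the thresholds implied by the word "large".

The following two bounds apply to every algorithm, including those that know $s$ and $\lambda$.

**Proposition 1 (Lower Bound).** *For every algorithm and every $n\ge2$,*
$$
\mathbb P\big(\mathcal R(n)\ge e^{-C\ell_n}\big)\ge e^{-Cn\ell_n}.
$$

**Proposition 2 (Speed Limit).** *There is $\delta_0>0$, depending only on the prior, such that every algorithm satisfies*
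$$
\mathbb P\big(\mathcal R(n)\ge\exp(-C2^n)\text{ for all }n\ge1\big)>\delta_0 .
$$

All proofs are in Appendix A.

## 4 Grow and Accept (GAC)

For $a>0$, let $\mathcal H_a$ be the Hilbert space of real power series $g=\sum_{\alpha\in\mathbb N^d}g_\alpha x^\alpha$ with
$$
\|g\|_a^2=\sum_\alpha g_\alpha^2\,\alpha!\,a^{-|\alpha|}<\infty .
$$
This is the Fock space of Bargmann (1961). Its reproducing kernel is $K^a_x(y)=e^{a\langle x,y\rangle}$. The norm decreases with $a$, so the balls $\{g:\|g\|_a\le e^a\}$ increase with $a$. They take the place of the Lipschitz classes in ECP.

**Definition 1 (Constant of a Function).** The constant of $f$ is
$$
k=\min\{a\ge1:\|f\|_a\le e^a\}.
$$

In round $t$, GAC uses the trial constant $\varepsilon_t=t^{1/(2d)}$. Let $\mu_t$ be the interpolant of the first $t-1$ observations with least norm in $\mathcal H_{\varepsilon_t}$. Define
$$
\begin{aligned}
\sigma_t(x)&=\operatorname{dist}\big(K_x^{\varepsilon_t},\operatorname{span}\{K^{\varepsilon_t}_{x_i}:i<t\}\big)\\
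&=\sup\{g(x):\|g\|_{\varepsilon_t}\le1,\ g(x_i)=0\text{ for all }i<t\},
\end{aligned}\tag{1}
$$
and put $b_t(x)=e^{\varepsilon_t}\sigma_t(x)$. The functions $\mu_t$ and $\sigma_t$ are given by the usual kernel interpolation formulas.

**Definition 2 (Acceptance Region).**
$$
\mathcal A_t=\Big\{x\in\mathcal X:\ \mu_t(x)+2b_t(x)\ \ge\ \max_{y\in\mathcal X}\big(\mu_t(y)+b_t(y)\big)\Big\}.
$$

> **Algorithm 1: Grow and Accept**
>
> For $t=1,2,\dots$:
> 1. Set $\varepsilon_t=t^{1/(2d)}$. *(Growth)*
> 2. Choose any $x_t\in\mathcal A_t$. *(Acceptance)*
> 3. Evaluate $f(x_t)$.
>
> When stopped, return the best evaluated point.

The region is nonempty because it contains the maximizers of $\mu_t+b_t$. Our guarantees hold for every measurable selection from it. One may take such a maximizer, or sample uniformly as ECP does whenever the region has positive volume.

The test differs from that of ECP in its threshold. ECP compares the envelope with the best observed value, whereas GAC compares a widened envelope with the top of the original one. This ties the suboptimality of each call to its own uncertainty.

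## 5 Theoretical Analysis

We first show that accepted points are nearly optimal. We then bound the number of calls at each level of uncertainty and sum over the levels.

### 5.1 Acceptance Region Analysis

An SE path almost surely lies outside the Hilbert space of its own kernel. Nevertheless, it has a finite constant.

**Lemma 1 (Hitting Time).** *There is $a_0\ge1$, depending only on $\lambda$, such that $Y=\|f\|_{a_0}$ satisfies $\mathbb P(Y>y)\le2e^{-cy^2}$ for all $y>0$. Hence $k\le\max(a_0,\ln Y)$, and $\varepsilon_t\ge k$ from round $\lceil k^{2d}\rceil$ onward.*

Write $\rho_t=\sigma_t(x_t)$ for the uncertainty of call $t$.

**Proposition 3 (Near-Optimality of Accepted Points).** *If $\varepsilon_t\ge k$, then*
$$
M-f(x_t)\le3e^{\varepsilon_t}\rho_t .
$$

It therefore suffices to find one late round in which $\rho_t$ is very small.

### 5.2 Acceptance Count Analysis

We measure the complexity of a set by the number of features needed to approximate all functions on it.

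**Definition 3 (Width).** For nonempty $S\subseteq\mathcal X$ and an integer $N\ge1$, let
$$
w_N^a(S)=\inf_{\substack{V\subset\mathcal H_a\\ \dim V\le N}}\ \sup_{x\in S}\ \operatorname{dist}(K^a_x,V).
$$

A set of small width can receive only a few uncertain calls. The proof is a volume comparison of the kind used for greedy bases (DeVore et al., 2013).

**Lemma 2 (Acceptance Count).** *Let $a=\varepsilon_n$ and $0<\rho\le1$. If $w_N^a(S)<\frac14e^{-2ad}\rho^2$, then fewer than $2N$ rounds $t\le n$ have both $x_t\in S$ and $\rho_t\ge\rho$.*

Our probabilistic argument controls widths only at a much coarser precision than Lemma 2 requires. The next lemma closes that gap.

**Lemma 3 (Squaring).** *Let $D=2^{d+2}$. For every $a>0$, every $N\ge1$ and every nonempty $S\subseteq\mathcal X$,*
$$
w^a_{DN}(S)\le\sqrt2\,\big(w_N^a(S)\big)^2 .
$$

The idea is that a product of two functions that are small on $S$ is much smaller on $S$, and such products fill all but $O(N)$ dimensions. The lemma is a quantitative analogue of the algebraic fact that squaring a polynomial ideal multiplies its codimension by at most $2^d$. It requires no regularity of $S$.

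Next we show that a set of large width contains points at which values and gradients are jointly nondegenerate.

**Definition 4 (Separated Points).** Points $z_1,\dots,z_N\in\mathcal X$ are *$\rho$-separated in $\mathcal H_a$* if
$$
\Big\|\sum_i c_iK^a_{z_i}\Big\|_a\ge\rho\max_i|c_i|\qquad\text{for all }c_1,\dots,c_N\in\mathbb R .
$$
Equivalently, each $K^a_{z_i}$ is at distance at least $\rho$ from the span of the others.

**Lemma 4 (Values and Gradients).** *Let $u$ be large, $1\le a\le\sqrt u$ and $N\le e^u$. If the fixed points $z_1,\dots,z_N$ are $e^{-u}$-separated in $\mathcal H_a$, then the vector $(f(z_i),\nabla f(z_i))_{i\le N}$ has a density bounded by $e^{32uN(d+1)}$.*

An additional near-maximizer has $d$ free coordinates, but it must nearly satisfy $d+1$ equations: its gradient vanishes and its value ties with the others. Lemma 4 turns this count into a probability bound, by a discrete form of the Kac–Rice argument (Azaïs and Wschebor, 2009). Set
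$$
B=136(d+1),\qquad S(u)=\{x\in\mathcal X:f(x)\ge M-e^{-Bu}\}.
$$

**Proposition 4 (Width of the Near-Optimal Set).** *Let $u$ be large, $1\le a\le\sqrt u$ and $2\le N\le e^u$. Outside an event of probability at most $e^{-uN}$,*
$$
Y\le e^u\quad\Longrightarrow\quad w_N^a(S(u))<e^{-u}.
$$

### 5.3 Regret Analysis

We apply Proposition 4 at levels $u_j\asymp2^j\ell_n$. Allowing a failure probability $e^{-cn\ell_n}$, level $j$ needs only about $2+\gamma n2^{-j}$ features. By Lemmas 2 and 3, it absorbs at most a constant multiple of that many calls. Thus $n$ calls pass through $\Omega(n)$ levels, and each level squares the error.

**Theorem 1 (Regret Upper Bound).** *There is $\gamma>0$, depending only on $d$, such that for every SE prior and all large $n$, GAC satisfies*
$$
\mathbb P\big(\mathcal R(n)>\exp(-2^{\gamma n})\big)\le\exp\big(-c\,n^{1+1/d}\ln n\big).
$$
*In particular, almost surely $\mathcal R(n)\le\exp(-2^{\gamma n})$ for all but finitely many $n$.*

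**Theorem 2 (Optimal Expected Regret).** *For every SE prior and all large $n$,*
$$
e^{-Cn^{1+1/d}\ln n}\ \le\ \inf_{A}\mathbb E\,\mathcal R_A(n)\ \le\ \mathbb E\,\mathcal R_{\mathrm{GAC}}(n)\ \le\ e^{-cn^{1+1/d}\ln n},
$$
*where the infimum is over all algorithms.*

**Corollary 1 (Optimal Budget).** *Let $0<\eta\le\delta$, with $\delta$ below a threshold depending on the prior. The least $n$ for which some algorithm achieves $\mathbb P(\mathcal R(n)>\eta)\le\delta$ is*
$$
\Theta\left(\ln\ln\frac1\eta+\Big(\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\Big)^{\frac d{d+1}}\right).
$$
*GAC attains this order without knowing $\eta$ or $\delta$.*

**Remark 1 (Other Priors).** The upper bounds use the prior only through the tail bound of Lemma 1 and the density bound of Lemma 4. Both survive the addition of an independent function $f_0$ for which some norm $\|f_0\|_a$ has sub-Gaussian tails. The upper bounds therefore also cover an unknown polynomial mean and finite sums of SE kernels, with constants depending on these additions.

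## 6 Discussion

The expected regret and the typical regret have different orders. On most paths the error is doubly exponentially small. The expectation is set by events of probability $e^{-\Theta(n\ell_n)}$, such as the path being nearly flat on the whole domain. Proposition 4 shows that ridges, ties and degenerate peaks do not change the order of this exponent.

The results concern the number of exact evaluations in fixed dimension. We do not bound the arithmetic cost or the precision needed to find an accepted point, and we report no experiments. The constants in the upper and lower exponents do not match, and our proof gives only $\gamma=(d+1)^{-O(d)}$. Analytic priors whose paths are not entire, such as the rational quadratic, are not covered.

## 7 Conclusion

The optimal expected regret of noise-free Bayesian optimization under an SE prior is $\exp(-\Theta(n^{1+1/d}\ln n))$. An acceptance test with a growing constant attains this rate for all amplitudes and length-scales at once, without spending any call on estimating them.

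## Appendix A: Deferred Proofs

### A.1 Preliminaries

**Products.** The map $K_x^{a+b}\mapsto K_x^a\otimes K_x^b$, for $x\in\mathbb R^d$, preserves inner products. It therefore extends to an isometry $U:\mathcal H_{a+b}\to\mathcal H_a\otimes\mathcal H_b$. The reproducing property gives $U^*(g_1\otimes g_2)=g_1g_2$, so
$$
\|g_1g_2\|_{a+b}\le\|g_1\|_a\|g_2\|_b. \tag{2}
$$
The functions $e_\alpha=a^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_a$. Integration in polar coordinates and the exponential series give
$$
\|g\|_a^2=(a/\pi)^d\int_{\mathbb C^d}|g(z)|^2e^{-a|z|^2}dz,\qquad \sum_\alpha|e_\alpha(z)|^2=e^{a|z|^2}. \tag{3}
$$

**Taylor tails.** Let $\|g\|_{C^2}$ be the largest absolute value on $\mathcal X$ of $g$ and its partial derivatives of order at most two. Let $g_{\ge r}$ be the part of the series of $g$ of total degree at least $r$.

We have $\|x^\alpha\|_{C^2}\le2^{|\alpha|}$ and $\sum_{|\alpha|=j}1/\alpha!=d^j/j!$. By Cauchy–Schwarz,
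$$
\|g_{\ge r}\|_{C^2}^2\le\|g\|_a^2\sum_{j\ge r}\frac{(4ad)^j}{j!}.
$$
Consequently,
$$
\|g\|_{C^2}\le e^{2ad}\|g\|_a,\qquad \|g_{\ge r}\|_{C^2}\le2\Big(\frac{11ad}{r}\Big)^{r/2}\|g\|_a\quad\text{for }r\ge8ad. \tag{4}
$$
By duality, for $x,y\in\mathcal X$,
$$
\|K_x^a\|_a\le e^{2ad},\qquad\|K_x^a-K_y^a\|_a\le e^{2ad}\|x-y\|_1. \tag{5}
$$

**The prior.** Put $\phi(x)=s\exp(-\frac12\sum_j\lambda_j(x^{(j)})^2)$. Comparing covariances shows that we may write
$$
f(x)=\phi(x)\sum_\alpha\xi_\alpha\frac{\lambda^{\alpha/2}x^\alpha}{\sqrt{\alpha!}}, \tag{6}
$$
with independent standard normal variables $\xi_\alpha$.

For a nonzero polynomial $p$, let $\|p\|_*^2=\sum_\alpha p_\alpha^2\,\alpha!\,\lambda^{-\alpha}$. Let $\Lambda$ be a finite linear combination of point values and first derivatives. Cauchy–Schwarz in (6) bounds the standard deviation of $\Lambda f$ from below:
$$
\operatorname{sd}(\Lambda f)\ge|\Lambda(\phi p)|\,/\,\|p\|_*. \tag{7}
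$$
If $p$ vanishes at $x_1,\dots,x_t$, then (7) also holds for the conditional standard deviation given the values at those points. To see this, subtract from $\Lambda$ its regression on those values.

We use the standard fact that, given the seed and an adaptive history, $f$ is Gaussian with the same posterior as if the evaluated points had been fixed. Finally, if $p$ has total degree at most $m$, with $m\ge1$, then
$$
\|p\|_*\le(Cm)^{m/2}\sum_\alpha|p_\alpha|. \tag{8}
$$

### A.2 Proof of Proposition 1

**Some point remains uncertain.** Let $r=\lceil n^{1/d}\rceil$. The polynomials of degree at most $r$ in each variable form a space of dimension greater than $n$. Hence one of them, $p$, vanishes at $x_1,\dots,x_n$ and has $\max_{\mathcal X}|p|=1$.

Its tensor Chebyshev coefficients are at most $2^d$ in absolute value. The absolute monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Thus $\sum_\alpha|p_\alpha|\le C^r$.

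Let $x^\circ$ be the lexicographically first maximizer of the posterior standard deviation after $n$ calls. Denote the posterior mean and standard deviation there by $m^\circ$ and $v$. By (7) and (8), for a suitable constant $C_1$,
$$
v\ge\beta:=e^{-C_1\ell_n}.
$$

**The path may be flat.** We include a proof of the required small-ball estimate, which is known (Kühn, 2011). Put $\omega_\alpha=s\lambda^{\alpha/2}/\sqrt{\alpha!}$. Then
$$
\|f\|_\infty\le\sum_\alpha\omega_\alpha|\xi_\alpha|,\qquad \sum_{|\alpha|=j}\omega_\alpha\le(C/j)^{j/2}\quad(j\ge1).
$$
For $m=\lceil C_2n^{1/d}\rceil$ with $C_2$ large, we have $\sum_{|\alpha|>m}\omega_\alpha\le\beta/4$. By Markov's inequality, these terms contribute at most $\beta/2$ with probability at least $1/2$.

At most $Cn$ terms remain. They contribute at most $\beta/2$ if each of them has $|\xi_\alpha|\le c\beta$. By independence,
$$
p_0:=\mathbb P(\|f\|_\infty\le\beta)\ge\tfrac12(c\beta)^{Cn}\ge e^{-Cn\ell_n}.
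$$

**The uncertain point may be better.** The variable $Z=(f(x^\circ)-m^\circ)/v$ is standard normal and independent of the history. Set $z=\sqrt{2\ln(2/p_0)}$, so that $\mathbb P(Z>z)\le p_0/2$. On the event $\{\|f\|_\infty\le\beta,\ Z\le z\}$,
$$
m^\circ\ge-\beta-zv\ge\max_{t\le n}f(x_t)-(z+2)v .
$$
The event $\{m^\circ\ge\max_{t\le n}f(x_t)-(z+2)v\}$ therefore has probability at least $p_0/2$, and it depends only on the history. If it occurs and $Z\ge z+3$, then $\mathcal R(n)\ge v\ge\beta$. Hence
$$
\mathbb P(\mathcal R(n)\ge\beta)\ge\tfrac12p_0\,\mathbb P(Z\ge z+3)\ge e^{-Cn\ell_n}.\qquad\square
$$

### A.3 Proof of Proposition 2

The argument is an average-case analogue of the order-two barrier for root-finding (Brent et al., 1973).

Let $p_1(x)=(3/s)(1-4|x|^2)$. The event $\|f-\phi p_1\|_\infty\le1$ has positive probability: constrain finitely many coefficients in (6) and bound the tail as above. On this event, $f\le M-1$ outside $\mathcal X'=[-\frac12,\frac12]^d$.

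Choose $H\ge1$ so that the event keeps positive probability when we also require $|\nabla f|\le H$ and $\|\nabla^2f\|_{\rm op}\le H$ on $\mathcal X$. Call the resulting event $E$, and write $\mathbb P(E)=3\delta_0$.

On $E$, if $x\in\mathcal X'$, then $x+\nabla f(x)/(2H)$ lies in $\mathcal X$. Its value exceeds $f(x)$ by at least $|\nabla f(x)|^2/(4H)$. Thus
$$
M-f(x)\ge\min\{1,\ |\nabla f(x)|^2/(4H)\}\qquad\text{for all }x\in\mathcal X. \tag{9}
$$

Fix $t$. For $i<t$, choose a unit vector $\theta_i$ with $x_t-x_i=|x_t-x_i|\theta_i$. The polynomial
$$
p(x)=(x^{(1)}-x_t^{(1)})\prod_{i<t}\langle x-x_i,\theta_i\rangle
$$
has degree $t$, vanishes at all earlier calls, and satisfies $\sum_\alpha|p_\alpha|\le C^t$. By (7) and (8), the standard deviation of $\partial_1f(x_t)$, given the seed and the first $t-1$ observations, is at least
$$
v_t=(Ct)^{-t}\prod_{i<t}|x_t-x_i| .
$$
It follows that $\mathbb P(|\partial_1f(x_t)|<\delta_02^{-t}v_t)\le\delta_02^{-t}$. With probability at least $2\delta_0$, the event $E$ holds and none of these exceptions occurs. We work on that event.

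Put $g_t=\min(1,|\nabla f(x_t)|)$. If $|x_t-x_i|\le g_i/(2H)$ for some $i<t$, then $g_t\ge g_i/2$. Otherwise,
$$
v_t\ge(Ct)^{-t}\prod_{i<t}\frac{g_i}{2H}.
$$
By induction every $g_t$ is positive, and in both cases
$$
\ln(1/g_t)\le\sum_{i<t}\ln(1/g_i)+Ct^2 .
$$
The partial sums $\Sigma_t=\sum_{i\le t}\ln(1/g_i)$ satisfy $\Sigma_t\le2\Sigma_{t-1}+Ct^2$, so $\Sigma_t\le C2^t$. Inequality (9) completes the proof. $\square$

### A.4 Proof of Lemma 1

Let $b=\max(\frac12,2\max_j\lambda_j)$. In one variable,
$$
\|e^{-\lambda_jx^2/2}\|_b^2=\sum_{i\ge0}\binom{2i}{i}4^{-i}(\lambda_j/b)^{2i}\le\frac43 .
$$
Hence $\|\phi\|_b\le C$. With $a_0=2b$, equations (2) and (6) give
$$
Y^2\le C\sum_\alpha2^{-|\alpha|-d}\xi_\alpha^2 .
$$
The weights $2^{-|\alpha|-d}$ sum to one. Jensen's inequality therefore gives $\mathbb Ee^{cY^2}\le\mathbb Ee^{\xi_0^2/4}=\sqrt2$, which proves the tail bound.

If $a\ge\max(a_0,\ln Y)$, then $\|f\|_a\le Y\le e^a$. This proves the bound on $k$. $\square$

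### A.5 Proof of Proposition 3

If $\varepsilon_t\ge k$, then $\|f\|_{\varepsilon_t}\le e^{\varepsilon_t}$. The interpolant $\mu_t$ is the orthogonal projection of $f$ onto the span in (1), so $|f-\mu_t|\le b_t$. For $x\in\mathcal A_t$,
$$
f(x)+3b_t(x)\ge\mu_t(x)+2b_t(x)\ge\max_{\mathcal X}(\mu_t+b_t)\ge M.\qquad\square
$$

### A.6 Proof of Lemma 2

Suppose that $t_1<\dots<t_{2N}$ are such rounds, and let $v_i=K^a_{x_{t_i}}$. The supremum in (1) can only increase if we replace $\varepsilon_t$ by $a\ge\varepsilon_t$ or drop constraints. Thus each $v_i$ is at distance at least $\rho$ from the span of its predecessors, and
$$
\|v_1\wedge\dots\wedge v_{2N}\|\ge\rho^{2N}.
$$

Let $G=e^{2ad}$. Choose $w<\rho^2/(4G)$ and a subspace $V$ of dimension at most $N$ such that every $v_i$ is within distance $w$ of $V$. Split each $v_i$ into its components in $V$ and $V^\perp$, and expand the exterior product into $4^N$ terms.

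Terms with more than $N$ factors in $V$ vanish. By (5) and $w\le G$, every other term has norm at most $G^Nw^N$. Hence $\rho^{2N}\le(4Gw)^N<\rho^{2N}$, a contradiction. $\square$

### A.7 Proof of Lemma 3

Let $V\subset\mathcal H_a$ have dimension at most $N$, orthonormal basis $(g_i)$ and orthogonal projection $P$. Put $Q=I-P$. Using the isometry $U:\mathcal H_{2a}\to\mathcal H_a\otimes\mathcal H_a$, define
$$
T=U^*(Q\otimes Q)U .
$$
Then $0\preceq T\preceq I$, and
$$
\langle TK_x^{2a},K_x^{2a}\rangle=\|QK_x^a\|_a^4. \tag{10}
$$

We have $I-Q\otimes Q\preceq P\otimes I+I\otimes P$, and $U^*$ is multiplication. Using (3),
$$
\begin{aligned}
\operatorname{tr}(I-T)&\le2\sum_i\sum_\alpha\|g_ie_\alpha\|_{2a}^2\\
&=2\sum_i(2a/\pi)^d\int_{\mathbb C^d}|g_i(z)|^2e^{-a|z|^2}dz\ \le\ 2^{d+1}N .
\end{aligned}
$$
Let $W$ be the span of the eigenvectors of $I-T$ with eigenvalue greater than $1/2$. Then $\dim W\le DN$, and the projection $\Pi$ onto $W^\perp$ satisfies $\Pi\preceq2T$.

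Now let $g\in\mathcal H_a$ be orthogonal to $W$ in $\mathcal H_{2a}$. By (10),
$$
|g(x)|\le\|g\|_{2a}\,\|\Pi K_x^{2a}\|_{2a}\le\sqrt2\,\|g\|_a\operatorname{dist}(K_x^a,V)^2 .
$$
These functions $g$ form a closed subspace of $\mathcal H_a$ of codimension at most $DN$. Its orthogonal complement $V'$ in $\mathcal H_a$ therefore satisfies
$$
\operatorname{dist}(K_x^a,V')\le\sqrt2\operatorname{dist}(K_x^a,V)^2\qquad\text{for all }x .
$$
Take the supremum over $S$ and then the infimum over $V$. $\square$

### A.8 Proof of Lemma 4

For a smooth function $g$, write $\mathcal Jg=(g(z_i),\nabla g(z_i))_{i\le N}$. Fix a unit vector $v\in\mathbb R^{N(d+1)}$ and set $\Lambda g=\langle v,\mathcal Jg\rangle$. It suffices to prove $\operatorname{sd}(\Lambda f)\ge e^{-32u}$ for every such $v$. All eigenvalues of the covariance of $\mathcal Jf$ are then at least $e^{-64u}$, which gives the density bound.

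**Interpolation.** By separation, there are $L_i\in\mathcal H_a$ with $L_i(z_j)=\mathbf 1\{i=j\}$ and $\|L_i\|_a\le e^u$. Since $a\le\sqrt u$ and $u$ is large, (4) gives $\|L_i\|_{C^2}\le e^{2u}$.

The function $\phi L_i^2$ and its gradient vanish at each $z_j$ with $j\ne i$. At $z_i$, its value is $\phi(z_i)\ge c$ and its gradient has norm at most $Ce^{2u}$. We can therefore choose an affine function $q_i$, with coefficients at most $Ce^{2u}$, so that the value and gradient of $\phi L_i^2q_i$ at $z_i$ equal the $i$-th block of $v$.

For $g=\sum_iL_i^2q_i$, we obtain from (2) that
$$
\Lambda(\phi g)=1,\qquad\|g\|_{3a}\le CNe^{4u}\le e^{6u}.
$$

**Truncation.** Let $r=\lceil48u/\ln u\rceil$ and $p=g-g_{\ge r}$. For large $u$ we have $33ad/r\le u^{-1/3}$. Applying (4) in $\mathcal H_{3a}$ gives
$$
\|g_{\ge r}\|_{C^2}\le2u^{-r/6}e^{6u}\le2e^{-2u}.
$$
Hence $|\Lambda(\phi g_{\ge r})|\le C\sqrt N e^{-2u}\le\frac12$, and so $\Lambda(\phi p)\ge\frac12$. Moreover,
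$$
\|p\|_*\le\max\Big(1,\frac{3a}{\min_j\lambda_j}\Big)^{r/2}\|g\|_{3a}\le u^{r/2}e^{6u}\le e^{31u}.
$$
By (7), $\operatorname{sd}(\Lambda f)\ge\frac12e^{-31u}\ge e^{-32u}$. $\square$

### A.9 Proof of Proposition 4

Suppose that $Y\le e^u$ and $w_N^a(S(u))\ge e^{-u}$. We show that one of finitely many fixed events must occur, and then add their probabilities.

**Separated near-maximizers.** The set $S(u)$ is compact. Choose $z_1,\dots,z_N\in S(u)$ to maximize $\|K^a_{z_1}\wedge\dots\wedge K^a_{z_N}\|$. The width assumption makes this maximum positive.

For each $i$, the width assumption also gives a point $x\in S(u)$ such that $K_x^a$ is at distance at least $e^{-u}$ from $\operatorname{span}\{K^a_{z_j}:j\ne i\}$. Replacing $z_i$ by $x$ cannot increase the volume. Therefore $z_1,\dots,z_N$ are $e^{-u}$-separated.

**Rounding.** To treat interior and boundary points together, define
$$
F(\vartheta)=f(\cos\vartheta),\qquad\vartheta\in\mathbb R^d,
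$$
with the cosine taken coordinatewise. Then $\max_{\mathbb R^d}F=M$. By (4) with $a_0$, both $|F|$ and $\|\nabla^2F\|_{\rm op}$ are at most $H=Ce^u$. A gradient step of size $1/H$ shows that
$$
|\nabla F|^2\le2H(M-F). \tag{11}
$$

Let $m=\lceil e^{Bu/2}\rceil$ and $h=\pi/m$, so that $e^{-Bu/2}\le h\le\pi e^{-Bu/2}$. Let
$$
\Theta=\{(j-\tfrac12)h:1\le j\le m\}.
$$
Write $z_i=\cos\vartheta_i$ with $\vartheta_i\in[0,\pi]^d$. Round $\vartheta_i$ to a nearest point $\vartheta_i'\in\Theta^d$, and set $z_i'=\cos\vartheta_i'$.

Since $M-F(\vartheta_i)\le h^2$, inequality (11) and Taylor's formula give
$$
M-F(\vartheta_i')\le Ce^uh^2,\qquad|\nabla F(\vartheta_i')|\le Ce^uh .
$$
Consequently, for all $i\le N$ and $j\le d$,
$$
|f(z_1')|\le Ce^u,\qquad|f(z_i')-f(z_1')|\le Ce^uh^2,\qquad|\partial_jf(z_i')|\le\frac{Ce^uh}{\sin\vartheta'_{ij}}. \tag{12}
$$
By (5), rounding reduces the separation by at most $Ne^{2ad}dh$. For large $u$, the points $z_i'$ are therefore still $e^{-2u}$-separated.

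**Union bound.** Fix a tuple in $\Theta^{Nd}$ whose points are $e^{-2u}$-separated. This property does not depend on $f$. Conditions (12) confine the vector of values and gradients to a set of volume at most
$$
(Ce^u)^{N(d+1)}\,h^{2(N-1)}\prod_{i,j}\frac h{\sin\vartheta'_{ij}} .
$$
By Lemma 4, applied with $2u$, that vector has density at most $e^{64uN(d+1)}$.

The inequality $\sin\vartheta\ge\frac2\pi\min(\vartheta,\pi-\vartheta)$ gives
$$
\sum_{\vartheta\in\Theta}\frac h{\sin\vartheta}\le C\ln(2m)\le Cu .
$$
Also $2(N-1)\ge N$. Summing over all such tuples, the total probability is at most
$$
\big(Cu\,e^{65u}\big)^{N(d+1)}h^N\le e^{66uN(d+1)}\,\pi^Ne^{-68uN(d+1)}\le e^{-uN}
$$
for large $u$. $\square$

### A.10 Proof of Theorem 1

Let $q$ be the least integer with $2^q\ge9B$, and set $\gamma=1/(64D^q)$. Both depend only on $d$. Fix a large $n$, and put $a=\varepsilon_n=n^{1/(2d)}$.

**Calls with large uncertainty.** Let $r=\lfloor(n/16)^{1/d}\rfloor$. The polynomials of total degree less than $r$ form a space of dimension at most $r^d$. By (4) and duality, there is a constant $\theta>0$ such that
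$$
w^a_{r^d}(\mathcal X)\le2(11ad/r)^{r/2}\le e^{-5B\theta\ell_n}.
$$
Set $u_j=2^j\theta\ell_n$ for $j\ge0$. Note that $a^2=o(u_0)$ and $\ln n=o(u_0)$. By Lemma 2 with $S=\mathcal X$, fewer than $2r^d\le n/8$ rounds $t\le n$ have $\rho_t\ge e^{-2Bu_0}$.

**The good event.** Let $J=\lfloor\gamma n\rfloor$ and $N_j=2+\lfloor\gamma n2^{-j}\rfloor$. For large $n$, Proposition 4 applies to each pair $(u_j,N_j)$, and
$$
u_jN_j\ge\gamma\theta n\ell_n .
$$
Since $n^2\le e^{u_0}$, Lemma 1 and Proposition 4 show that
$$
Y\le n^2\qquad\text{and}\qquad w^a_{N_j}(S(u_j))<e^{-u_j}\quad\text{for }0\le j<J, \tag{13}
$$
except with probability at most
$$
2e^{-cn^4}+Je^{-\gamma\theta n\ell_n}\le e^{-cn\ell_n}.
$$

Assume (13). For $n/2<t\le n$, we have $\varepsilon_t\ge\max(a_0,2\ln n)\ge k$. Proposition 3 then gives, for every $j\ge0$,
$$
\rho_t<e^{-2Bu_j}\quad\Longrightarrow\quad M-f(x_t)\le3e^ae^{-2Bu_j}\le e^{-Bu_j}. \tag{14}
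$$

**Calls at each level.** Say that a round $t\in(n/2,n]$ has level $j$ if
$$
e^{-4Bu_j}\le\rho_t<e^{-2Bu_j}.
$$
By (14), such a round has $x_t\in S(u_j)$. For $j<J$, applying Lemma 3 to (13) a total of $q$ times gives
$$
w^a_{D^qN_j}(S(u_j))\le\big(\sqrt2\,e^{-u_j}\big)^{2^q}<\tfrac14e^{-2ad}e^{-8Bu_j}.
$$
By Lemma 2, fewer than $2D^qN_j$ rounds have level $j$. Levels $0,\dots,J-1$ together therefore contain at most
$$
2D^q(2J+2\gamma n)\le n/8
$$
rounds.

**Conclusion.** These levels cover the interval $[e^{-2Bu_J},e^{-2Bu_0})$. Together with the calls of large uncertainty, they account for at most $n/4$ rounds. Some round $t\in(n/2,n]$ must therefore have $\rho_t<e^{-2Bu_J}$. By (14),
$$
\mathcal R(n)\le e^{-Bu_J}\le\exp(-2^{\gamma n}).
$$
The almost sure statement follows from the Borel–Cantelli lemma. $\square$

### A.11 Proof of Theorem 2

Proposition 1 gives $\mathbb E\mathcal R(n)\ge e^{-C(n+1)\ell_n}$ for every algorithm.

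For GAC, (4) gives $\mathcal R(n)\le2\|f\|_\infty\le CY$. By Theorem 1, Lemma 1 and Cauchy–Schwarz,
$$
\mathbb E\mathcal R(n)\le\exp(-2^{\gamma n})+C(\mathbb EY^2)^{1/2}e^{-cn\ell_n/2}.
$$
For large $n$, this is at most $e^{-cn\ell_n}$ after decreasing $c$. $\square$

### A.12 Proof of Corollary 1

By Theorem 1, GAC succeeds as soon as $n$ is large, $2^{\gamma n}\ge\ln(1/\eta)$ and $cn\ell_n\ge\ln(1/\delta)$.

Conversely, suppose that an algorithm succeeds with $n$ calls and that $\delta\le\delta_0$. Proposition 2 forces $C2^n\ge\ln(1/\eta)$. In particular, $n\ge2$ when $\delta$ is small enough.

Proposition 1 forces $Cn\ell_n\ge\ln(1/\delta)$. Otherwise we would have both $e^{-C\ell_n}>\delta\ge\eta$ and $e^{-Cn\ell_n}>\delta$, contradicting success.

Finally, for large $T$, the least $n$ with $n^{1+1/d}\ln n\ge T$ is of order $(T/\ln T)^{d/(d+1)}$. Combining the two conditions gives the stated order. $\square$
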